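# Dual Coordinate Ascent Needs Smoothness Only at the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard rates for Stochastic Dual Coordinate Ascent (SDCA) and its accelerated variants depend on global smoothness or Lipschitz constants of the losses. We give a dual coordinate method whose rate depends only on the curvature needed to bound each loss by a parabola at the optimal prediction. The method knows neither these curvatures nor the optimum. Its rate holds from a cold start, and its output is certified by the duality gap. The bound recovers the accelerated worst-case rates and can improve on them by polynomial factors under a margin condition, under label noise, or under a bound on the trace of the Hessian.

## 1 Introduction

Given data $x_1,\dots,x_n\in\mathbb R^d$, convex losses $\phi_i:\mathbb R\to\mathbb R$ and a parameter $\lambda>0$, regularized loss minimization asks for the minimizer $w^*$ of
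$$P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\frac\lambda2\|w\|^2 .$$
SVM, logistic regression and quantile regression all have this form. Writing $\phi_i^*$ for the convex conjugate, the dual objective is
$$D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac\lambda2\Big\|\frac1{\lambda n}\sum_{i=1}^n\alpha_ix_i\Big\|^2 .$$
We seek a pair with duality gap $P(w)-D(\alpha)\le\epsilon$.

For $\|x_i\|\le1$, Shalev-Shwartz and Zhang [16] proved that SDCA reaches expected gap $\epsilon$ in $\tilde O(n+L^2/(\lambda\epsilon))$ steps for $L$-Lipschitz losses. For $(1/\gamma)$-smooth losses they proved $\tilde O(n+1/(\lambda\gamma))$. Acceleration later reduced these bounds to $\tilde O(n+L\sqrt{n/(\lambda\epsilon)})$ and $\tilde O(n+\sqrt{n/(\lambda\gamma)})$.

All four bounds charge an example for the sharpest bend in its loss, even if its optimal prediction is far from that bend. We replace this charge by the following quantity.

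**Definition 1.** A *majorant* is a tuple $q=(q_1,\dots,q_n)$ of polynomials of degree at most two with $q_i\ge\phi_i$ on $\mathbb R$. Let $P_q$ be the objective with losses $q_i$, and put
$$\mathcal C(\epsilon)=\inf\Big\{\sum_{i=1}^n\|x_i\|\sqrt{\frac{q_i''}{\lambda n}}\;:\;q\text{ is a majorant and }\min_wP_q(w)\le P(w^*)+\epsilon\Big\}.$$
We call $\phi$ *$(1/\gamma)$-smooth at $z$* if, for some $b$,
$$\phi(y)\le\phi(z)+b(y-z)+\frac{(y-z)^2}{2\gamma}\quad\text{for all }y .$$

Up to logarithms, $n+\mathcal C(\epsilon)$ is the accelerated, importance-sampled rate for the easiest ridge regression problem that lies above $P$ and has nearly the same optimal value. That problem depends on $w^*$ and is not available to the algorithm.

We obtain the following results.

- A gap of $\epsilon$ can be certified in $\tilde O(n+\mathcal C(\epsilon))$ steps. In particular, the accelerated rate for smooth losses needs smoothness of $\phi_i$ only at $x_i^\top w^*$.
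- If all but $k$ losses are smooth at the optimum, the term $L\sqrt{n/(\lambda\epsilon)}$ of the Lipschitz rate is multiplied by $(k/n)^{3/2}$. For regression with label noise of bounded density, this applies to every Lipschitz loss and every design, with $k\le2d$.
- The constant $1/\gamma$ can be replaced by a bound on the trace of the Hessian of the *average* loss.
- There are problems that our method solves in $O(n\log n)$ steps, while SDCA and its accelerated variants need $\Omega(n^{3/2})$ steps under any sampling distribution fixed from the losses and norms.

The difficulty is that a nearly optimal iterate may sit on many kinks even when $w^*$ sits on none. We therefore raise each loss, at each point, in proportion to the sampling rate it would need there, and we do so in a way that preserves convexity. A point that is nearly optimal for the raised objective is then automatically a cheap point from which to continue.

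## 2 Related Work

Accelerated rates for smooth losses were obtained in [17, 11, 22, 2]. Importance sampling for SDCA appears in [23]. Combined with acceleration, it gives $\tilde O(n+\sum_i\|x_i\|/\sqrt{\lambda n\gamma_i})$ for globally $(1/\gamma_i)$-smooth losses [4, 5]. For Lipschitz losses, the rate $L\sqrt{n/(\lambda\epsilon)}$ plus logarithmically many passes is proved in [10, 18].

These rates match black-box lower bounds up to logarithms [21]. Our improvement is in the quantity that governs the rate: we obtain the same rates under weaker hypotheses. Preconditioning methods such as [1] gain in a different way, through the dimension, and we do not compare with them.

Two earlier analyses are closest to ours. The refined analysis in [16, Section 5] uses the dual form of smoothness at the optimum, so the notion is theirs. Their method samples uniformly without acceleration, and their bound depends on a quantile of the curvatures.

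Vainsencher, Liu and Zhang [20] sample according to smoothness constants on a neighborhood of $w^*$, and safe screening [12] uses such a neighborhood to discard variables. These methods gain on an example only once the neighborhood is small enough to exclude its kink. Theorem 1 needs no such waiting period, and Theorem 2 adds the benefit of their localization.

Other adaptive sampling rules are studied in [6, 14, 19]. Their gains are expressed through quantities along the trajectory, and the rule analyzed in [6] takes a full pass per step.

Several ingredients below are known. The inner loop is a variant of the accelerated coordinate methods of [8, 15], with primal averaging and a shortened step as in [10]. Mixing the output with the anchor point comes from [2]. Smoothing with a decreasing parameter comes from [13, 3], and quadratic majorization is classical [9, 7]. To our knowledge, the envelope of Section 3 and its use to control the sampling cost are new.

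The table omits logarithms and assumes $\|x_i\|\le1$.

| Setting | Earlier bound | This paper |
|---|---|---|
| Smooth losses | $n+\sum_i(\lambda n\gamma_i)^{-1/2}$, global $\gamma_i$ [4, 5] | the same, with $\gamma_i$ at the optimum |
| Lipschitz losses, Hessian trace at most $H$ | $n+n\sqrt{H/\lambda}$, from the row above | $n+\sqrt{nH/\lambda}$ |
| Hinge loss, at most $k+nu$ optimal margins within $u$ of the kink | $n+\frac1{\lambda\sqrt\epsilon}+\frac k{n\lambda\epsilon}$ (dual) [16]; $\;n+\sqrt{\frac n{\lambda\epsilon}}$ [10] | $n+\sqrt{\frac n\lambda}+(\frac kn)^{3/2}\sqrt{\frac n{\lambda\epsilon}}$ |

## 3 Basic Results

For the algorithmic results we assume that $x_i\ne0$, $\phi_i\ge0$, $P(0)\le1$, $\mathcal C(1)<\infty$ and $\epsilon\le1/2$. A *step* consists of $O(d)$ arithmetic operations and a constant number of one-dimensional problems, each involving a single loss. As in [16], these problems are solved exactly. A pass over the data counts as $n$ steps.

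It is convenient to rescale. Let $u_i=x_i/\|x_i\|$, let $U$ have rows $u_i^\top$, and let $f_i(z)=\phi_i(\|x_i\|z)/(\lambda n)$. With $\alpha_i=-\lambda na_i/\|x_i\|$,
$$F(w):=\sum_if_i(u_i^\top w)+\tfrac12\|w\|^2=\frac{P(w)}\lambda,\qquad G(a):=-\sum_if_i^*(a_i)-\tfrac12\|U^\top a\|^2=\frac{D(\alpha)}\lambda .$$
In these units, $\mathcal C(\lambda\Delta)$ is the infimum of $\sum_i\sqrt{q_i''}$ over quadratics $q_i\ge f_i$ with $\min F_q\le F(w^*)+\Delta$.

**Definition 2 (envelope).** Let $f$ be convex and $\eta>0$. Consider the intervals $J=[m2^j,(m+3)2^j]$ with $m,j\in\mathbb Z$. Let $l_J$ be the affine function that agrees with $f$ at both ends of $J$. Let $g_J=\max(l_J-f,0)$, and let $\bar g_J$ be its value at the midpoint of $J$. Define
$$f_\eta=f+\max\Big\{\eta,\ \sup_J\omega_Jg_J\Big\},\qquad \omega_J=\min\Big\{1,\frac{\eta}{|J|\sqrt{\bar g_J}}\Big\},$$
with $\omega_J=1$ when $\bar g_J=0$.

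We write $F_\eta$ and $G_\eta$ for the primal and dual objectives with losses $f_{i,\eta}$.

> **Procedure Epoch$(w,a,\eta)$**
>
> **Let** $r_i=15\,[f_{i,\eta}(u_i^\top w)-f_i(u_i^\top w)]/\eta$, $\;K=\sum_ir_i$, $\;p_i=r_i/K$, $\;T=\lceil2^{15}K\rceil$.
>
> **Let** $a^0=a$ and $s^0=Ka$.
>
> **Iterate** for $t=0,\dots,T-1$:
> 1. Set $v^t=-U^\top(s^t+a^t)/(K+t+1)$ and draw $i\sim p$.
> 2. Find $\delta$ maximizing $-f_{i,\eta}^*(a_i^t+\delta)+\delta\,u_i^\top v^t-\delta^2/r_i$.
> 3. Set $a^{t+1}=a^t+\delta e_i$ and $s^{t+1}=s^t+a^t+\delta e_i/p_i$.
>
> **Return** $w^+=(16Kw+\sum_tv^t)/(16K+T)$ and $a^+=s^T/(K+T)$.

> **Procedure Envelope-SDCA$(\epsilon)$**
>
> **Initialize** $w=0$, $a=0$, $\Delta=2M^2/\lambda$ and $\eta=\Delta/M$, using the first $M\in\{n,2n,4n,\dots\}$ for which $F_\eta(0)\le\Delta$.
>
> **While** $\lambda\Delta>\epsilon$:
> 1. Let $(w^+,a^+)=\text{Epoch}(w,a,\eta)$.
> 2. If $F_\eta(w^+)-G(a^+)\le\Delta/2$, replace $(w,a)$ by $(w^+,a^+)$ and halve $\Delta$. Otherwise halve $\eta$.
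>
> **Return** $w$ and the vector $\alpha$ corresponding to $a$.

**Theorem 1.** *Envelope-SDCA stops with probability one, and its output satisfies $P(w)-D(\alpha)\le\epsilon$. The expected number of steps is*
$$O\Big((n+\mathcal C(1))\log(n+\mathcal C(1))+\sum_{0\le j\le\log_2(1/\epsilon)}\big(n+\mathcal C(2^j\epsilon)\big)\Big).$$
*In particular, it is*
$$O\Big((n+\mathcal C(\epsilon))\log\frac{n+\mathcal C(\epsilon)}{\epsilon}\Big).$$
*If the procedure is instead initialized with $\Delta=3/\lambda$ and any $\eta$ such that $F_\eta(0)\le\Delta$, the first term of the first bound can be replaced by $\Delta/\eta$.*

**Corollary 1.** *Let $\|x_i\|\le1$ and let $B$ be any set of indices. Suppose that $\phi_i$ is $L$-Lipschitz for $i\in B$, and $(1/\gamma_i)$-smooth at $x_i^\top w^*$ for $i\notin B$. Then*
$$\mathcal C(\epsilon)\le\sum_{i\notin B}\frac{\|x_i\|}{\sqrt{\lambda n\gamma_i}}+\Big(\frac{|B|}n\Big)^{3/2}L\sqrt{\frac n{2\lambda\epsilon}} .$$

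Thus Theorem 1 attains the best such bound without being given $B$, $L$ or the $\gamma_i$.

**Remark 1.** For globally smooth or Lipschitz losses, use the majorant
$$\phi_i(0)+\phi_i'(0)z+\frac{z^2}{2\gamma}\qquad\text{or}\qquad\phi_i(0)+1+\frac{L^2z^2}4,$$
and let $C_0$ be its sum in Definition 1. By Lemma 1(b) below, $\eta=1/(\lambda(n+C_0))$ is valid in the second initialization. Theorem 1 then recovers
$$O\big((n+\sqrt{n/(\lambda\gamma)})\log(1/\epsilon)\big)\qquad\text{and}\qquad O\big(n\log(1/\epsilon)+L\sqrt{n/(\lambda\epsilon)}\big).$$

**Remark 2.** The vectors $a^t$ and $s^t-(K+t)a^t$ change in one coordinate per iteration. Storing them and their images under $U^\top$ makes each iteration a single step. The increment is $\delta=r_i(y-z)/2$, where $y=u_i^\top v^t$ and $z$ minimizes $f_{i,\eta}(z)-a_i^tz+r_i(z-y)^2/4$. The numerical constants were chosen to keep the proofs short, and we make no claim about practical speed.

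**Remark 3.** The envelope is cheap to evaluate. If $f$ is $\Lambda$-Lipschitz, then $g_J\le\Lambda|J|/2$ and $g_J\le2\bar g_J$, so
$$\omega_Jg_J\le\min\{\Lambda|J|/2,\ \eta\sqrt{\Lambda/|J|}\}.$$
Only lengths $2\eta/\Lambda<|J|<\Lambda$ matter, with at most three relevant intervals of each length. Hence $f_\eta(z)$ takes $O(\log(2+\Lambda^2/\eta))$ evaluations of $f$.

A loss that is not Lipschitz can first be continued linearly outside $|z|\le2/\sqrt\lambda$ and truncated below at zero. This increases neither $G$ nor $\mathcal C$, and the new primal objective equals $F$ wherever it is at most $2/\lambda$.

## 4 Restricting the Losses to a Neighborhood of the Optimum

A majorant must dominate the loss on the whole line. Using the idea behind safe screening, we can shrink this range as the gap decreases.

For an interval $I$, let $\phi^I$ equal $\phi$ on $I$ and continue linearly outside it, with the one-sided slopes taken from inside. Let $\mathcal C_{\rm loc}(\epsilon)$ be the value of $\mathcal C(\epsilon)$ for the losses $\phi_i^{I_i}$, where $I_i$ has center $x_i^\top w^*$ and radius $5\|x_i\|\sqrt{\epsilon/\lambda}$. The optimum is unchanged and $\phi^I\le\phi$, so $\mathcal C_{\rm loc}\le\mathcal C$.

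**Theorem 2.** *The variant of Envelope-SDCA described in Section 7.3 certifies a gap of $\epsilon$ in*
$$O\Big(n+\mathcal C(1)+\sum_{j\ge0:\ \epsilon_j>\epsilon}\big(n+\mathcal C_{\rm loc}(\epsilon_j)\big)\Big)$$
*expected steps, where $\epsilon_j=2^{-j}\epsilon_0$ and $\epsilon_0=O((n+\mathcal C(1))^2)$ is the initial value of $\lambda\Delta$.*

**Remark 4.** A loss that is affine on $I_i$ contributes nothing to $\mathcal C_{\rm loc}$. If each loss is twice continuously differentiable near its optimal prediction, the cost of halving the gap eventually becomes
$$O\Big(n+\sum_i\|x_i\|\sqrt{\phi_i''(x_i^\top w^*)/(\lambda n)}\Big).$$

## 5 Refined Analysis for Noisy Labels and Flat Objectives

We next bound $\mathcal C(\epsilon)$ under hypotheses that do not mention $w^*$. In this section and the next, $\|x_i\|\le1$.

**Theorem 3.** *Let $\phi_i(z)=\varphi_i(y_i-z)$, where each $\varphi_i$ is convex and $L$-Lipschitz. Let the $x_i$ and $\varphi_i$ be fixed, and let the labels $y_i$ be independent with densities at most $1/\sigma$. For each $\epsilon>0$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
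$$\mathcal C(\epsilon)\le\frac{12}\beta\sqrt{\frac{nL}{\lambda\sigma}}+\Big(\frac kn\Big)^{3/2}L\sqrt{\frac n{\lambda\epsilon}},\qquad k=\min\Big\{n,\ 2d,\ \frac{8L}{\beta\lambda\sigma}\Big\}.$$

**Remark 5.** No linear model is assumed: the labels may be arbitrary numbers plus independent noise. The first term is the accelerated rate of an $(L/\sigma)$-smooth loss. The gap is nevertheless that of the original non-smooth empirical problem.

**Theorem 4.** *Suppose the $\phi_i$ are $L$-Lipschitz and twice continuously differentiable, and that*
$$\operatorname{tr}\nabla^2\Big[\frac1n\sum_i\phi_i(x_i^\top w)\Big]\le H\quad\text{for all }w.$$
*Then*
$$\mathcal C(\epsilon)=O\Big(n+\sqrt{\frac{nH}\lambda\log\Big(2+\frac{L^2}{\lambda n\epsilon}\Big)}\Big).$$

**Remark 6.** Here the supremum over $w$ is taken after averaging, whereas individual smoothness constants take it before. If different losses bend at different $w$, every $\|x_i\|^2/\gamma_i$ can be as large as $nH$. The earlier bounds then give $n\sqrt{H/\lambda}$.

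## 6 Examples

### Lipschitz loss

Put $\mu_i=|y_ix_i^\top w^*-1|$ for the hinge loss, and $\mu_i=|x_i^\top w^*-y_i|$ for the absolute deviation loss. The inequality $|t|\le t^2/(2\mu)+\mu/2$ is tight at $|t|=\mu$. Hence both losses are $(1/\mu_i)$-smooth at the optimum when $\mu_i>0$.

Suppose that, for some integer $k\le n$ and some $\nu>1/2$,
$$\#\{i:\mu_i<u\}\le k+n(u/\sigma)^\nu\quad\text{for all }u>0.$$
This is the margin condition of [16], with $k$ exceptions allowed. The $(k+j)$-th smallest $\mu_i$ is at least $\sigma(j/n)^{1/\nu}$. Taking $B$ to index the $k$ smallest, Corollary 1 gives
$$\mathcal C(\epsilon)\le\frac{2\nu}{2\nu-1}\sqrt{\frac n{\lambda\sigma}}+\Big(\frac kn\Big)^{3/2}\sqrt{\frac n{2\lambda\epsilon}} .$$
For instance, let $\nu=\sigma=1$, $\lambda=\epsilon=1/n$ and $k\le n^{2/3}$. The basic SDCA bound is $O(n^2)$, the accelerated bound is $O(n^{3/2})$, and ours is $O(n\log n)$.

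### Smooth loss

The smoothed hinge loss of [16] is an average of hinge losses with kinks in $[1-\gamma,1]$. We may therefore take $\gamma_i$ to be the larger of $\gamma$ and the distance from $y_ix_i^\top w^*$ to that interval. For the logistic loss, the majorant of [9] allows $\gamma_i=\max\{4,\,2|x_i^\top w^*|\}$.

### Fixed versus adaptive sampling

The gain cannot be obtained by a sharper analysis of fixed-sampling methods. Call a method *static* if it obeys the following rules.

- It fixes a distribution $p$ using only $\lambda$, $\epsilon$, the losses and the norms $\|x_i\|$.
- Its output lies in a subspace $V$, initially spanned by the $x_i$ with $0\notin\partial\phi_i(0)$.
- Each move visits either one fresh sample $i\sim p$, at cost one, or all examples, at cost $n$. It may add to $V$ the visited $x_i$ that were not orthogonal to $V$ before the move.

SDCA and its usual accelerated and importance-sampled versions are static when started at zero. In those methods, a zero dual coordinate stays zero while its prediction is $0$ and $0\in\partial\phi_i(0)$.

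**Proposition 1.** *Let $m\ge2$, $n=2m^2+m+1$, $\lambda=1/n$ and $\epsilon=1/(5nm)$. For every static method there is an absolute deviation problem on which it needs a budget of $\Omega(n^{3/2})$ to reach $P(w)\le P(w^*)+\epsilon$ with probability $1/2$. Envelope-SDCA solves the same problem in $O(n\log n)$ expected steps.*

## 7 Proofs

Theorem 1 rests on three lemmas. Lemma 1 shows that the envelope lies almost below every majorant, and that its height above the loss controls its own curvature. Lemma 2 deduces that an epoch of length $O(\Delta/\eta)$ reduces the gap of the raised problem. Lemma 3 transfers the dual bound to the original problem.

Since $f_\eta\ge f$, weak duality gives
$$G(a)\le F(w)\le F_\eta(w)\qquad\text{and}\qquad G(a)\le G_\eta(a)\le F_\eta(w)$$
for all $w$ and $a$. We use these inequalities without comment.

### 7.1 Proof of Theorem 1

**Lemma 1.** *Let $f:\mathbb R\to\mathbb R$ be convex and bounded above by some quadratic.*

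*(a) The function $f_\eta$ is convex, nondecreasing in $\eta$, and at least $f+\eta$.*

*(b) Every quadratic $q\ge f$ satisfies $f_\eta\le q+\eta+\frac\eta2\sqrt{q''}$.*

*(c) Fix $z$ and $b\in\partial f(z)$. Let $E=f_\eta(z)-f(z)$ and $r=15E/\eta$. Then for all $y$ and $c$,*
$$f(y)\le f(z)+2E+b(y-z)+\tfrac{r^2}2(y-z)^2,\tag{1}$$
$$\frac{(c-b)^2}{2r^2}\le f_\eta(z)+f_\eta^*(c)-cz+10E .\tag{2}$$

**Proof.** The function $g_J$ is concave on $J$, and it vanishes at the ends of $J$ and outside $J$. In particular, $g_J\le2\bar g_J$.

(a) The function $f+\omega_Jg_J=(1-\omega_J)f+\omega_J\max(f,l_J)$ is convex, so $f_\eta$ is a supremum of convex functions. The other two claims follow from the definition.

(b) Let $z\in J$, $e=q(z)-f(z)$ and $h=q''$. On $J$, the chord of $f$ lies below the chord of $q$, so $g_J(z)\le e+h|J|^2/8$. Consequently
$$g_J(z)\le e+\min\{2\bar g_J,\ h|J|^2/8\}\le e+\tfrac12|J|\sqrt{h\bar g_J}.$$
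Multiplying by $\omega_J$ gives $\omega_Jg_J(z)\le e+\frac\eta2\sqrt h$, which proves (b).

(c) Let $S(t)=f(z+t)+f(z-t)-2f(z)$. For $t=2^j$, choose $J$ of length $3t$ with $z$ in its middle third. Since $z\pm t\in J$, we have $S(t)\le2g_J(z)$. Concavity gives $\bar g_J\le\frac32g_J(z)$.

If $\omega_J=1$, then $g_J(z)\le E$. Otherwise
$$E\ge\frac{\eta\,g_J(z)}{3t\sqrt{\bar g_J}}\ge\frac\eta{3t}\sqrt{\tfrac23g_J(z)} .$$
In both cases $S(t)\le2E+27(E/\eta)^2t^2$.

For $y\ne z$, take $t=2^j$ with $|y-z|\le t<2|y-z|$. By convexity,
$$f(y)-f(z)-b(y-z)\le S(t)\le2E+108(E/\eta)^2(y-z)^2 .$$
This implies (1). Apply (b) to the quadratic in (1), using $\eta\le E$ and $\eta r/2=7.5E$:
$$f_\eta(y)\le f_\eta(z)+9.5E+b(y-z)+\tfrac{r^2}2(y-z)^2 .$$
Inequality (2) now follows from $f_\eta^*(c)\ge cy-f_\eta(y)$ at $y=z+(c-b)/r^2$. ∎

**Lemma 2.** *Suppose $F_\eta(w)-G(a)\le\Delta$. Then $n\le\Delta/\eta$ and $K\le15\Delta/\eta$, and the output of Epoch$(w,a,\eta)$ satisfies*
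$$\mathbb E[F_\eta(w^+)-G_\eta(a^+)]\le\frac{352K}{K+T}\,\Delta .$$

**Proof.** Let $E_i=f_{i,\eta}(u_i^\top w)-f_i(u_i^\top w)\ge\eta$. The first two claims follow from
$$\sum_iE_i=F_\eta(w)-F(w)\le\Delta .\tag{3}$$

Write $\psi_i=f_{i,\eta}^*$, and define
$$\ell_i^t(c)=\psi_i(c)-c\,u_i^\top v^t,\qquad \mathcal L(v,c)=\tfrac12\|v\|^2+\langle c,Uv\rangle-\sum_i\psi_i(c_i).$$
Then $F_\eta(v)=\max_c\mathcal L(v,c)$ and $G_\eta(c)=\min_v\mathcal L(v,c)$. Let $\delta_i^t$ be the increment that iteration $t$ would compute if it drew $i$. It depends only on the earlier draws. An epoch has finitely many outcomes, so all expectations below are finite sums.

*Dual progress.* Put $A_t=K+t$ and $Q_t=\|U^\top s^t\|^2/(2A_t)$. If $i$ is drawn, then $U^\top s^{t+1}=-A_{t+1}v^t+\delta_i^tu_i/p_i$. Moreover,
$$Q_t\ge-\langle U^\top s^t,v^t\rangle-\tfrac{A_t}2\|v^t\|^2=\big(A_{t+1}-\tfrac{A_t}2\big)\|v^t\|^2+\langle a^t,Uv^t\rangle .$$
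Expanding $Q_{t+1}$ and subtracting gives
$$Q_{t+1}-Q_t\le-\tfrac12\|v^t\|^2-\langle a^t,Uv^t\rangle-\frac{\delta_i^t}{p_i}u_i^\top v^t+\frac{(\delta_i^t)^2}{2Kp_i^2}.\tag{4}$$

For every $i$,
$$s_i^T=(K-1/p_i)a_i^0+\sum_{t<T}a_i^t+a_i^T/p_i .$$
The weights sum to $K+T$, and they are nonnegative because $r_i\ge1$. By Jensen's inequality,
$$(K+T)\psi_i(a_i^+)\le K\psi_i(a_i)+\sum_{t<T}\Big[\psi_i(a_i^t)+\frac{\psi_i(a_i^{t+1})-\psi_i(a_i^t)}{p_i}\Big].$$
Sum this over $i$, add the sum of (4) over $t$, and take expectations:
$$-(K+T)\,\mathbb EG_\eta(a^+)\le-KG_\eta(a)+\mathbb E\sum_t\Big[-\tfrac12\|v^t\|^2+\sum_i\Big(\ell_i^t(a_i^t+\delta_i^t)+\frac{(\delta_i^t)^2}{2r_i}\Big)\Big].\tag{5}$$

*Comparison with a random point.* Let $c$ maximize $\mathcal L(w^+,\cdot)$. The optimality condition for $\delta_i^t$ is $-2\delta_i^t/r_i\in\partial\ell_i^t(a_i^t+\delta_i^t)$. Therefore, on every outcome,
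$$\ell_i^t(a_i^t+\delta_i^t)+\frac{(\delta_i^t)^2}{2r_i}\le\ell_i^t(c_i)+\frac2{r_i}\Big[\delta_i^t(c_i-a_i^t)-\tfrac34(\delta_i^t)^2\Big].\tag{6}$$

Fix $i$ and put
$$X=a_i^T-a_i,\qquad Z=\sum_tp_i\delta_i^t,\qquad V=\mathbb E\sum_tp_i(\delta_i^t)^2 .$$
The difference $X-Z$ is a sum of martingale increments with total variance at most $V$. Hence $\mathbb EZ^2\le2\mathbb EX^2+2V$. Expanding $X^2$ one step at a time gives
$$\mathbb EX^2=2\,\mathbb E\sum_tp_i\delta_i^t(a_i^t-a_i)+V.$$
Since $Z(c_i-a_i)\le2(c_i-a_i)^2+Z^2/8$, we obtain
$$\mathbb E\sum_tp_i\delta_i^t(c_i-a_i^t)=\mathbb E[Z(c_i-a_i)]-\tfrac12\mathbb EX^2+\tfrac12V\le2\,\mathbb E(c_i-a_i)^2+\tfrac34V .$$
Combine this with (5) and (6), using $2/(r_ip_i)=2K/r_i^2$:
$$\mathbb E\sum_t\mathcal L(v^t,c)-(K+T)\,\mathbb EG_\eta(a^+)\le-KG_\eta(a)+4K\,\mathbb E\sum_i\frac{(c_i-a_i)^2}{r_i^2}.\tag{7}$$

*The distance term.* Choose $b_i\in\partial f_i(u_i^\top w)$. By (2) and (3), every vector $c'$ satisfies
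$$\sum_i\frac{(c_i'-b_i)^2}{2r_i^2}\le F_\eta(w)-\mathcal L(w,c')+10\Delta .$$
For $c'=a$, the right side is at most $11\Delta$. Using the bound for both $a$ and $c$,
$$\sum_i\frac{(c_i-a_i)^2}{r_i^2}\le4\big[F_\eta(w)-\mathcal L(w,c)\big]+84\Delta .$$
By convexity and the choice of $c$,
$$16K\mathcal L(w,c)+\sum_t\mathcal L(v^t,c)\ge(16K+T)F_\eta(w^+).$$
Substituting the last two inequalities into (7) gives
$$(16K+T)\,\mathbb EF_\eta(w^+)-(K+T)\,\mathbb EG_\eta(a^+)\le16KF_\eta(w)-KG_\eta(a)+336K\Delta .$$
The lemma follows from $15KF_\eta(w^+)\ge15KG_\eta(a)$ and $F_\eta(w)-G_\eta(a)\le\Delta$. ∎

**Lemma 3.** *Let $\theta=1/100$. For all $a$ and all $\eta,\Delta>0$,*
$$G_\eta(a)\le(1-\theta)G(a)+\theta\big(F(w^*)+\Delta\big)+\eta\big(n+5\,\mathcal C(\lambda\Delta)\big).$$

**Proof.** Take quadratics $q_i\ge f_i$ and a point $v$ with $F_q(v)\le F(w^*)+\Delta$. Let $y_i=u_i^\top v$. For any $z$, convexity shows that the quadratic
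$$s\mapsto\theta\,q_i\big(z+(s-z)/\theta\big)+(1-\theta)f_i(z)$$
lies above $f_i$. Its second derivative is $100q_i''$. Lemma 1(b) at $s=(1-\theta)z+\theta y_i$ gives
$$f_{i,\eta}^*(a_i)\ge(1-\theta)\big(a_iz-f_i(z)\big)+\theta\big(a_iy_i-q_i(y_i)\big)-\eta\big(1+5\sqrt{q_i''}\big).$$
Take the supremum over $z$ and sum over $i$. Since $-\langle a,Uv\rangle-\frac12\|U^\top a\|^2\le\frac12\|v\|^2$, we get
$$G_\eta(a)\le(1-\theta)G(a)+\theta F_q(v)+\eta\Big(n+5\sum_i\sqrt{q_i''}\Big).$$
Now take the infimum over $q$. ∎

**Proof of Theorem 1.** The invariant $F_\eta(w)-G(a)\le\Delta$ holds initially because $G(0)=\sum_i\inf f_i\ge0$. An accepted epoch preserves it by the acceptance test. A rejected epoch preserves it by Lemma 1(a). The output therefore has gap at most $\epsilon$.

*One epoch.* Let $M=\Delta/\eta$. By Lemma 2, an epoch and its test take $O(M)$ steps. Put $M^\circ=500(n+\mathcal C(\lambda\Delta))$, and let $Y=F_\eta(w^+)-G(a^+)\ge0$. If $M\ge M^\circ$, then Lemmas 2 and 3 and $F_\eta(w^+)\ge F(w^*)$ give
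$$0.99\,\mathbb EY\le\Big(\frac{352}{2^{15}}+0.01+0.01\Big)\Delta .$$
Thus $\mathbb EY\le\Delta/32$. By Markov's inequality, the epoch is rejected with conditional probability at most $1/16$.

*One stage.* A stage consists of the epochs that share a value of $\Delta$. Suppose it starts at $M_{\rm in}$ and its accepted epoch uses $M_{\rm out}$. Each rejection doubles $M$, so the stage costs $O(M_{\rm out})$.

The first value in the doubling sequence that reaches $M^\circ$ is at most $M_{\rm in}+2M^\circ$. From there, at least $k$ further rejections occur with probability at most $16^{-k}$. Hence the stage ends almost surely, and conditionally on its starting state,
$$\mathbb EM_{\rm out}\le\Big(1+\sum_{k\ge1}2^{k-1}16^{-k}\Big)(M_{\rm in}+2M^\circ)=\tfrac{15}{14}(M_{\rm in}+2M^\circ).\tag{8}$$

The next stage starts at $M_{\rm out}/2$. Since $15/28<1$, summing (8) bounds the total expected cost by
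$$O\Big(M_0+\sum_{j:\ \epsilon_j>\epsilon}\big(n+\mathcal C(\epsilon_j)\big)\Big),\qquad\epsilon_j=2^{-j}\lambda\Delta_0,\tag{9}$$
where $M_0$ and $\Delta_0$ are the initial values. Because $\mathcal C$ is nonincreasing, the terms with $\epsilon_j\le1$ are bounded by the sum in the theorem. This proves the claim for $\Delta_0=3/\lambda$.

*The default initialization.* Take quadratics $q_i\ge f_i$ with $\min F_q\le2/\lambda$ and $C:=\sum_i\sqrt{q_i''}\le\mathcal C(1)+1$. Since $q_i\ge0$, the minimizer $v$ of $F_q$ satisfies $\frac12\|v\|^2\le2/\lambda$. The Hessian of $F_q$ has norm at most $1+C^2$, so $F_q(0)\le2(2+C^2)/\lambda$.

If $M\ge2(n+C)$ and $\Delta=2M^2/\lambda$, then Lemma 1(b) gives
$$F_\eta(0)\le F_q(0)+\eta(n+C)\le\Delta/2+\Delta/2 .$$
Hence $M_0\le4(n+\mathcal C(1)+1)$, and the search for $M_0$ costs $O(M_0)$ steps. In (9) there are $O(\log(2M_0))$ terms with $\epsilon_j>1$, each at most $n+\mathcal C(1)$. This completes the proof. ∎

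### 7.2 Proof of Corollary 1

Let $z_i=x_i^\top w^*$. For $i\notin B$, use the parabola from Definition 1. For $i\in B$, let $e=n\epsilon/|B|$ and
$$q_i(y)=\phi_i(z_i)+e+\frac{L^2(y-z_i)^2}{4e}\ \ge\ \phi_i(z_i)+L|y-z_i|\ \ge\ \phi_i(y).$$
Then $P_q(w^*)\le P(w^*)+\epsilon$, and $q_i''=L^2|B|/(2n\epsilon)$ for $i\in B$. Substituting into Definition 1 gives the bound. ∎

### 7.3 Proof of Theorem 2

The variant works with losses $f_i^{I_i}$, starting from $I_i=\mathbb R$. It replaces each stage by the following block, in which $z_i=u_i^\top w$ and $\rho=2\sqrt{2\Delta}$.

1. Intersect $I_i$ with $[z_i-\rho,z_i+\rho]$.
2. Clip $a_i$ to the range of slopes of the new loss.
3. Multiply $\Delta$ by $16$, keep $\eta$, and run five stages.

Each block halves $\Delta$. We show by induction that, at the start of a block, the invariant holds for the current losses and $I_i$ contains the interval $u_i^\top w^*\pm\sqrt{2\Delta}$.

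Given these properties, the current primal objective agrees with the original one on the ball of radius $\sqrt{2\Delta}$ around $w^*$. Its minimizer is therefore $w^*$, and strong convexity places $w$ in that ball. It follows that the new $I_i$ still contains $u_i^\top w^*\pm\sqrt{2\Delta}$, and that it lies inside $u_i^\top w^*\pm5\sqrt\Delta$.

For the current losses, we have the identity
$$F(w)-G(a)=\sum_i\big[f_i(z_i)+f_i^*(a_i)-a_iz_i\big]+\tfrac12\|w+U^\top a\|^2,$$
whose terms are all nonnegative. The old and new conjugates agree on the new range of slopes. A coordinate that is clipped moves to a subgradient at $z_i+\rho$ from above, or at $z_i-\rho$ from below.

If the total movement is $s$, the sum therefore decreases by at least $\rho s$. In particular, $s\le\Delta/\rho$. The last term increases by at most $s\sqrt{2\Delta}+s^2/2\le\rho s$. Thus clipping does not increase the gap.

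The quadratic in (1) also lies above the new loss. By Lemma 1(b), each $E_i$ grows by a factor of at most $10.5$. The invariant consequently holds with $16\Delta$, and the five stages restore it with $\Delta/2$. This completes the induction.

Lemmas 1–3 do not use nonnegativity of the losses. So (8) applies to each stage of block $j$, with $M^\circ\le500(n+\mathcal C_{\rm loc}(\epsilon_j))$. If $m_j$ is the expected value of $\Delta/\eta$ at the start of the block, then
$$m_{j+1}\le\tfrac12\big(\tfrac{15}{14}\big)^5m_j+O\big(n+\mathcal C_{\rm loc}(\epsilon_j)\big).$$
The coefficient is below $3/4$, and the block has expected cost $O(m_j+n+\mathcal C_{\rm loc}(\epsilon_j))$. Summing gives the stated bound.

At termination, the current primal objective equals the original one at $w$, and the current dual objective is at most the original one. The certificate is therefore valid for the original problem. ∎

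### 7.4 Proof of Theorem 3

Convolve each $\varphi_i$ with a narrow centered Gaussian. The result is smooth, convex and $L$-Lipschitz, and it lies between $\varphi_i$ and $\varphi_i+\epsilon/2$. It suffices to bound $\mathcal C(\epsilon/2)$ for these losses, which we again call $\varphi_i$.

Let $\rho_i=y_i-x_i^\top w^*$, $h_i=\varphi_i''(\rho_i)$, and
$$A=\lambda nI+\sum_jh_jx_jx_j^\top,\qquad\tau_i=h_i\,x_i^\top A^{-1}x_i .$$
Apply the implicit function theorem to $\lambda nw^*=\sum_j\varphi_j'(\rho_j)x_j$. It shows that $w^*$ is smooth in $y$ and that $\partial\rho_i/\partial y_i=1-\tau_i$. We have $\sum_i\tau_i\le d$. The Sherman–Morrison formula gives $0\le\tau_i<1$ and
$$\tau_i\le\frac{(1-\tau_i)h_i}{\lambda n}=\frac1{\lambda n}\frac{\partial}{\partial y_i}\varphi_i'(\rho_i).$$
Integrating over $y_i$ with the other labels fixed yields $\mathbb E\tau_i\le2L/(\lambda n\sigma)$.

Let $B=\{i:\tau_i>1/2\}$. Then $|B|\le2d$ and $\mathbb E|B|\le4L/(\lambda\sigma)$. Hence $|B|\le k$ with probability at least $1-\beta/2$.

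Next define
$$m_i(r)=\sup_{t\ne r}\frac{\varphi_i'(t)-\varphi_i'(r)}{t-r}.$$
Integration shows that $\varphi_i$ is $m_i(r)$-smooth at $r$. We use the Hardy–Littlewood inequality on the line: for integrable $g\ge0$, the union of all intervals on which $g$ has average greater than $s$ has measure at most $2\|g\|_1/s$. Taking $g=\varphi_i''$ shows that $\{m_i>s\}$ has measure at most $4L/s$.

With the other labels fixed, $\rho_i$ is strictly increasing in $y_i$. Its derivative is at least $1/2$ whenever $i\notin B$. A change of variables gives
$$\Pr[i\notin B,\ m_i(\rho_i)>s]\le\frac{8L}{\sigma s}.$$
Therefore
$$\mathbb E\big[\mathbf 1_{i\notin B}\sqrt{m_i(\rho_i)}\big]\le\int_0^\infty\min\Big\{1,\frac{8L}{\sigma t^2}\Big\}dt=2\sqrt{8L/\sigma}.$$
By Markov's inequality, with probability at least $1-\beta/2$,
$$\sum_{i\notin B}\sqrt{\frac{m_i(\rho_i)}{\lambda n}}\le\frac{12}\beta\sqrt{\frac{nL}{\lambda\sigma}} .$$
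Corollary 1 at accuracy $\epsilon/2$ finishes the proof. ∎

### 7.5 Proof of Theorem 4

We use the rescaled losses $f_i$, which are $\Lambda$-Lipschitz with $\Lambda=L/(\lambda n)$. Let $z_i=u_i^\top w^*$ and
$$S_i(t)=f_i(z_i+t)+f_i(z_i-t)-2f_i(z_i).$$
For $t\ge0$, this function is nondecreasing and at most $2\Lambda t$.

Let $\xi$ be a standard Gaussian vector. Integration by parts gives
$$\frac d{ds}\sum_i\mathbb Ef_i(z_i+s\,u_i^\top\xi)=s\,\mathbb E\sum_if_i''(z_i+s\,u_i^\top\xi)\le\frac{sH}\lambda .$$
Each $u_i^\top\xi$ is standard normal, so
$$\mathbb Ef_i(z_i+s\,u_i^\top\xi)-f_i(z_i)=\tfrac12\mathbb ES_i(s|u_i^\top\xi|)\ge S_i(s)/7 .$$
It follows that $\sum_iS_i(s)/s^2\le7H/(2\lambda)$ for every $s>0$.

Let $N=\lceil\log_2(2+2L^2/(\lambda n\epsilon))\rceil$ and $s_j=2^{-j}\Lambda$, and put
$$h_i=4+8\sum_{j=0}^N\frac{S_i(s_j)}{s_j^2}.$$
We bound $S_i(t)$ in three ranges.

- If $t\ge\Lambda$, then $S_i(t)\le2t^2\le h_it^2/2$.
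- If $s_j/2\le t\le s_j$ for some $j\le N$, then $S_i(t)\le h_is_j^2/8\le h_it^2/2$.
- If $t\le s_N$, then $S_i(t)\le2\Lambda s_N\le\epsilon/(\lambda n)$.

Hence
$$q_i(y)=f_i(z_i)+\frac\epsilon{\lambda n}+f_i'(z_i)(y-z_i)+\frac{h_i}2(y-z_i)^2$$
lies above $f_i$, and $F_q(w^*)=F(w^*)+\epsilon/\lambda$. By the Cauchy–Schwarz inequality,
$$\mathcal C(\epsilon)\le\sqrt{n\sum_ih_i}\le2n+\sqrt{28(N+1)nH/\lambda}.\qquad∎$$

### 7.6 Proof of Proposition 1

Work in $\mathbb R^{m+1}$ with basis $e_0,\dots,e_m$, and let $y=1/(2m)$. The examples, written as (vector, label), are:

- $m^2$ copies of $(e_0,0)$, $m^2$ copies of $(e_0,1)$, and one copy of $(e_0/2,1)$;
- the example $(e_1,y)$;
- the *links* $((e_j-e_{j-1})/\sqrt2,\,0)$ for $j=2,\dots,m$.

Exactly $m^2+m-1$ examples have norm one and label zero, and $p$ is chosen without distinguishing them. Assign the links to the $m-1$ least likely of these indices. Each link then has probability at most $1/m^2$.

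The objective $nP$ separates into a function of $w_0$ and a function of $(w_1,\dots,w_m)$. The first is minimized at $w_0=1/2$, where all its residuals are at least $1/2$ in absolute value. Apply Corollary 1 with $B$ consisting of the other $m$ examples. It gives
$$\mathcal C(\epsilon)\le\sqrt2\,n+\sqrt{5/2}\,m^2=O(n),$$
and Theorem 1 yields the upper bound.

The second function equals $y/4$ at $w_1=\dots=w_m=y$. If $w_m=0$, it is at least $|w_1-y|+|w_1|/\sqrt2\ge y/\sqrt2$. The difference exceeds $1/(5m)=n\epsilon$, so a successful output must have $w_m\ne0$.

Initially $V=\operatorname{span}(e_0,e_1)$. If $V=\operatorname{span}(e_0,\dots,e_j)$, only a visit to link $j+1$ can enlarge it, and only by one dimension. Success therefore requires $m-1$ enlargements.

A sample produces an enlargement with conditional probability at most $1/m^2$. A full pass produces at most one, at cost $n\ge m^2$. With budget $S$, the expected number of enlargements is thus at most $S/m^2$. By Markov's inequality, success with probability $1/2$ requires $S\ge m^2(m-1)/2=\Omega(n^{3/2})$. ∎
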